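# How Hard Is It to Classify a Single Reward? Tight Bounds for Inverse RL in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Inverse Reinforcement Learning (IRL) classification, a learner explores an unknown environment to estimate how suboptimal an expert is under a candidate reward. For Linear Markov Decision Processes (MDPs) of dimension $d$ and horizon $H$, Lazzati, Mutti and Metelli reach accuracy $\epsilon$ with $\widetilde{\mathcal O}(H^5d^2/\epsilon^2)$ episodes, and conjecture that the factor $d^2$ is needed even for a constant number of rewards. We prove this conjecture. With $A\ge d$ actions, deciding whether a *known* policy is optimal for *one known* reward takes $\Omega(H^3d\min\{d,\log A\}/\epsilon^2)$ episodes. Hence, for small $\epsilon$, the minimax rate is $\widetilde\Theta(H^3d^2/\epsilon^2)$. The hard features are the words of a random spherical code. For these features and horizon two, we also determine the exact leading constant. It is not monotone in the number of actions, and it peaks at about $\varphi^{d/2}$ actions, where $\varphi$ is the golden ratio. The same proof shows that estimating the optimal value of a linear bandit costs $\Theta(d^2/\epsilon^2)$ samples in the worst case, which answers a question of Meisami.

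## 1 Introduction

Inverse Reinforcement Learning (IRL) seeks the rewards that explain the behavior of an expert [1]. Many rewards do, and a line of theoretical work therefore estimates all of them at once, i.e., the *feasible set* [2, 3]. Lazzati, Mutti and Metelli [4] showed that this goal is out of reach in large state spaces. They proposed instead to *classify* a given reward according to how suboptimal it makes the expert.

Their algorithm, CATY-IRL, is minimax optimal at exploration in tabular MDPs. There, one reward is cheaper to classify than all rewards by a factor equal to the number of states. In Linear MDPs, their bound is $\widetilde{\mathcal O}(H^5d^2/\epsilon^2)$ however few the rewards are. They leave the lower bound open and conjecture [4, Section 5] that $d^2$ is unavoidable, by analogy with Best-Policy Identification (BPI) [5].

The analogy is delicate. BPI must return a policy, whereas IRL classification returns a single number, and the number can be much cheaper. In Gaussian linear bandits on the ball, the optimal value costs $\Theta(d/\epsilon^2)$ samples, a factor $d$ less than a near-optimal action [6]. On the cube, Meisami [7] recently proved that it costs $\Theta(d^2/(\epsilon^2\log d))$, still less than a near-optimal action, and left open whether any action set costs more. For one known reward in Linear MDPs, the best lower bound we are aware of is the $\Omega(H^3d/\epsilon^2)$ inherited from the tabular case [4].

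In this paper, we show that checking a policy can be as expensive as finding one. We choose the features so that the optimal utility reveals whether the unknown dynamics is a word of a random code.

**Original Contributions.** Our results are the following.

- We introduce *codebook features*, and prove that no adaptive learner can tell a codeword from a random direction below an explicit number of samples (Section 4).
- We prove the conjecture of [4], with no logarithmic loss and with the optimal power of $H$. For a constant number of rewards, the $d^2$ in their bound cannot be improved, while $H^5$ can be lowered to $H^3$ and no further (Section 5.1).
- For horizon two, we compute the sample complexity on codebook features up to a factor $1+o(1)$. As the rate of the code tends to zero, checking a policy costs as much as finding one, *including the constant* (Section 5.2).
- We obtain the same exact formula for Gaussian linear bandits, which settles the question of [7] (Section 5.2).

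Appendix A discusses earlier work and the origin of our techniques. Appendices B–D contain the proofs, and Appendix E states the standard results they use.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ for the Euclidean norm. The symbols $\widetilde{\mathcal O},\widetilde\Theta$ hide logarithmic factors. The symbols $o(\cdot)$ and, for convergence in probability, $o_P(\cdot)$ refer to a dimension $D\to\infty$. They may depend on parameters declared *fixed*, and are uniform in everything else.

**Linear MDPs.** An MDP without reward has states $\mathcal S$, a set of $A$ actions, a horizon $H$, an initial distribution, and transitions $p=(p_h)_{h\in[H]}$. Given a reward $r$, $J^\pi(r;p)$ is the expected return of policy $\pi$, and $J^*(r;p)=\sup_\pi J^\pi(r;p)$. In a *Linear MDP* [8], there is a known map $\phi$ with values in $\mathbb R^d$ such that
$$p_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[-1,1],$$
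where $\mu_h$ is a vector of $d$ unknown signed measures. As in [4], we require $\|\phi(s,a)\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\||\mu_h|(\mathcal S)\|\le\sqrt d$.

**IRL Classification.** The *(non)compatibility* of $r$ with an expert's policy $\pi^E$ is [4]
$$\overline{\mathcal C}_{p,\pi^E}(r)=J^*(r;p)-J^{\pi^E}(r;p).$$
The reward is *feasible* when this quantity is zero. The learner knows $\phi$ and a set $\mathcal R$ of rewards. It receives $\tau^E$ expert trajectories, explores for $\tau$ episodes, and outputs estimates $\widehat{\mathcal C}(r)$. It is *$(\epsilon,\delta)$-PAC* if, on every instance, $\sup_{r\in\mathcal R}|\widehat{\mathcal C}(r)-\overline{\mathcal C}_{p,\pi^E}(r)|\le\epsilon$ with probability at least $1-\delta$.

**Feasibility Tests.** Our lower bounds hold for an easier task. An *$(\epsilon,\delta)$-test* for $r$ must, with probability at least $1-\delta$, accept when $\overline{\mathcal C}_{p,\pi^E}(r)=0$ and reject when $\overline{\mathcal C}_{p,\pi^E}(r)>2\epsilon$. An $(\epsilon,\delta)$-PAC algorithm for any $\mathcal R\ni r$ gives such a test: accept if and only if $\widehat{\mathcal C}(r)\le\epsilon$.

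## 3 Limitations of the Analogy with BPI

In this section, we explain what the theory of forward RL does and does not say about the conjecture.

**What Transfers.** A learner that plays near-optimally can estimate $J^*$ by averaging its returns. Thus, upper bounds transfer, and the regret bound of [9] has the following direct consequence.

**Proposition 3.1 (Upper Bound).** *If $|\mathcal R|=\Theta(1)$, there is an $(\epsilon,\delta)$-PAC algorithm for Linear MDPs with*
$$\tau^E\le\mathcal O\Big(\frac{H^2}{\epsilon^2}\log\frac2\delta\Big),\qquad\tau\le\widetilde{\mathcal O}\Big(\frac{H^3d^2}{\epsilon^2}+\frac{H^8d^7}{\epsilon}\Big).$$

**What Does Not.** The BPI lower bound of [5] embeds a bandit whose actions form the unit sphere and whose parameter lies in $\{-c,c\}^d$. All these bandits have the *same* optimal value, so they say nothing about estimating it. Allowing an unknown norm does not restore the factor $d^2$, as [6] shows for Gaussian noise. A different geometry is needed.

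## 4 Codebook Features

In this section, we present the main tool. We replace the sphere by a random subset that is dense enough to look like the sphere to the learner, and sparse enough to miss a typical direction by a constant angle.

Fix $\kappa\in(0,1)$ and let $K=\lceil(1-\kappa^2)^{-D/2}\rceil$. A *codebook* is a list $\mathcal X=\{\pm x_1,\dots,\pm x_K\}$ of unit vectors of $\mathbb R^D$. Let $\nu$ and $\widehat\nu$ be the uniform distributions on the sphere and on $\mathcal X$, and define
$$f(w)=\max_{x\in\mathcal X}\langle x,w\rangle.$$

**Definition 4.1 (Regular Codebook).** Let $\ell=\lceil3\log_2D\rceil$, $\eta=e^{\sqrt D}/K$ and $m=\lceil D^{3/2}\rceil$. A codebook is *regular* if:

- **(R1)** for every polynomial $P$ of degree at most $\ell$, the set $E=\{P>0\}$ satisfies
$$(1-1/D)\,\nu(E)-\eta\le\widehat\nu(E)\le2\nu(E)+\eta;$$
- **(R2)** $\sum_{j\le m}x_jx_j^\top\succeq(1-D^{-1/5})\frac mDI$.

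**Lemma 4.2.** *If $x_1,\dots,x_K$ are drawn independently from $\nu$, the codebook is regular with probability $1-o(1)$.*

In a regular codebook, $f(w)\approx\kappa\|w\|$ for a typical direction, while $f(w)=\|w\|$ along a codeword. We show that the two cases are hard to tell apart. A *pull* of a vector $a$ with $\|a\|\le1$ returns a fresh sign $y\in\{\pm1\}$ with mean $\langle a,w\rangle$. A *procedure* knows $\mathcal X$ and pulls adaptively. Its *transcript* consists of its random seed, its pulls and their outcomes.

**Lemma 4.3 (Indistinguishability).** *Fix $\kappa,\lambda,\xi\in(0,1)$. Let $D$ be large, $\mathcal X$ regular, and $\alpha\in(0,1/4]$. There are priors $\Pi_0,\Pi_1$ on $\{\|w\|\le2\alpha\}$ such that:*

1. *$f(w)\le(\kappa+\xi)\alpha$ under $\Pi_0$, and $f(w)\ge(1-\xi)\alpha$ under $\Pi_1$;*
2. *for every procedure making*
$$n\le\lambda(1-2\alpha)^2\,\frac{\kappa^2}{1-\kappa^2}\,\frac{D^2}{\alpha^2}$$
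*pulls, the laws of the transcript under $\Pi_0$ and $\Pi_1$ have total variation distance $o(1)$.*

Intuitively, $n$ pulls convey at most about $\frac D2\log(1+n\alpha^2/D^2)$ nats about $w$. While this is below $\log K$, the posterior remains spread over many codewords. The difficulty is that the learner may tailor its pulls to the codebook. Property (R1) removes this advantage: every possible log-likelihood is close to a low-degree polynomial, so one codebook works against all transcripts at once.

## 5 Statistical Barriers in Linear MDPs

In this section, we first settle the minimax rate, and then compute the exact constant for horizon two.

### 5.1 The Minimax Rate for One Reward

**Theorem 5.1 (IRL Classification – Lower Bound).** *There are absolute constants $c,C>0$ such that the following holds. For all $d\ge C$, $A\ge d$ and $H\ge3$, there exist a $d$-dimensional feature map with $A$ actions, a linear reward $r$, and a deterministic expert $\pi^E$ with this property. For every $\epsilon\le H/144$, every $(\epsilon,1/4)$-test for $r$ satisfies*
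$$\mathbb E[\tau]\ge c\,\frac{H^3\,d\,\min\{d,\log A\}}{\epsilon^2}$$
*on some Linear MDP with these features in which $r$ is feasible. This holds even if the test knows $\pi^E$ and the law of its trajectories. When $A\ge2^{d/2}$, four states suffice.*

Taking $A\ge2^{d/2}$ proves the conjecture of [4]. Together with Proposition 3.1, it shows that for $|\mathcal R|=\Theta(1)$, constant confidence and $\epsilon\le(dH)^{-5}$, the minimax number of exploration episodes in $d$-dimensional Linear MDPs is
$$\widetilde\Theta\big(H^3d^2/\epsilon^2\big).$$
The cost is paid on an instance where the learner has been *handed an optimal policy*, and only has to confirm that it is optimal.

### 5.2 The Exact Constant

Given a codebook, consider the following problem with $H=2$ and $d=D+3$. The states are $s_0$, which is initial, and $s_+,s_-$. The actions are the codewords and one extra action $a^E$. With $e_+,e_-,e_E$ orthonormal and orthogonal to $\mathbb R^D$, let
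$$\phi(s_\pm,\cdot)=e_\pm,\qquad\phi(s_0,a^E)=e_E,\qquad\phi(s_0,x)=\tfrac12(e_++e_-+x).$$
The reward has $\theta_1=0$ and $\theta_2=e_+-e_-$. Let $\tau^*(\mathcal X,\epsilon,\delta)$ be the smallest deterministic exploration budget of an algorithm that is $(\epsilon,\delta)$-PAC for this reward over *all* Linear MDPs with these features and all experts, with $\tau^E$ unrestricted.

**Theorem 5.2 (Sharp Threshold).** *Fix $\kappa\in(0,1)$ and $\delta\in(0,1/2)$. As $D\to\infty$ and $\epsilon\to0$, at any relative speed, every regular codebook satisfies*
$$\tau^*(\mathcal X,\epsilon,\delta)=(1+o(1))\,\frac{\kappa^2(1-\kappa)}{1+\kappa}\cdot\frac{d^2}{4\epsilon^2}.$$
*The smallest budget of an $(\epsilon,\delta)$-test obeys the same formula.*

The constant does not depend on $\delta$, so the best success probability jumps from $1/2$ to $1$ at the threshold. The upper bound is attained without adaptivity.

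Adding actions first makes the problem harder, and then easier. The factor $\kappa^2(1-\kappa)/(1+\kappa)$ is largest when $1-\kappa^2=\kappa$. There, $K=\lceil\varphi^{D/2}\rceil$ and the factor equals $\varphi^{-5}$, with $\varphi=(1+\sqrt5)/2$. It vanishes as $\kappa\to1$, when the codebook fills the sphere, in agreement with [6]. At the other end, the threshold meets a classical upper bound for BPI.

**Corollary 5.3 (Checking versus Finding).** *In the limit of Theorem 5.2, let $\tau_{\mathrm{BPI}}=d\log A/(2\epsilon^2)$, with $A=2K+1$. For every feature map with $H=2$, one initial state, dimension $d$ and $A$ actions, $(1+o(1))\tau_{\mathrm{BPI}}$ episodes suffice to find a $2\epsilon$-optimal policy with probability $1-\delta$. Moreover, the limit of $\tau^*/\tau_{\mathrm{BPI}}$ tends to $1$ as $\kappa\to0$.*

Finally, consider the bandit model of [6, 7], where pulling $x\in\mathcal X$ returns $\langle x,w\rangle+\mathcal N(0,1)$. Let $n^*(\mathcal X,\epsilon,\delta)$ be the smallest budget that estimates $f(w)$ within $\epsilon$, with probability $1-\delta$, for every $w\in\mathbb R^D$.

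**Theorem 5.4 (Linear Bandits).** *Fix $\kappa\in(0,1)$ and $\delta\in(0,1/2)$. For every regular codebook and every $\epsilon\in(0,1]$,*
$$n^*(\mathcal X,\epsilon,\delta)=(1+o(1))\,\frac{\kappa^2(1-\kappa)}{1+\kappa}\cdot\frac{D^2}{4\epsilon^2}.$$

Thus a random action set costs a factor of order $\log D$ more than the cube. Every compact spanning action set costs $\mathcal O(D^2/\epsilon^2)$ at fixed confidence [7, Proposition 6], so the worst case is $\Theta(D^2/\epsilon^2)$.

## 6 Conclusions

We have proved that classifying one reward in Linear MDPs takes $\widetilde\Theta(H^3d^2/\epsilon^2)$ episodes for small $\epsilon$. In contrast with the tabular case, restricting attention to one reward does not improve the worst-case dependence on the dimension. On random features, we have located the threshold exactly.

**Limitations.** The factor $d^2$ in Theorem 5.1 uses exponentially many actions. For $\log A\ll d$ and general $H$, we prove no matching upper bound. Theorem 5.2 is asymptotic, is restricted to $H=2$, and gives the constant for random features rather than for the worst ones.

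**Future Directions.** It would be interesting to know whether any feature map exceeds the constant $\varphi^{-5}$, and to construct regular codebooks explicitly.

## References

[1] A. Ng and S. Russell. Algorithms for inverse reinforcement learning. ICML, 2000.

[2] A. M. Metelli, G. Ramponi, A. Concetti, and M. Restelli. Provably efficient learning of transferable rewards. ICML, 2021.

[3] A. M. Metelli, F. Lazzati, and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. ICML, 2023.

[4] F. Lazzati, M. Mutti, and A. M. Metelli. How does inverse RL scale to large state spaces? A provably efficient approach. NeurIPS, 2024.

[5] A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML, 2022.

[6] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

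[7] A. Meisami. Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.

[8] C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[9] J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.

[10] L. Zhao, M. Wang, and Y. Bai. Is inverse reinforcement learning harder than standard reinforcement learning? ICML, 2024.

[11] F. Lazzati, M. Mutti, and A. M. Metelli. Reward compatibility: A framework for inverse RL. arXiv:2501.07996, 2025.

[12] W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

[13] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

[14] T. S. Han and S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

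[15] P. Cuff. Soft covering with high probability. ISIT, 2016.

[16] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. J. ACM, 1998.

[17] S. Efroimovich. Information contained in a sequence of observations. Probl. Inf. Transm., 1979.

[18] O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.

[19] C. Shannon. Probability of error for optimal codes in a Gaussian channel. Bell Syst. Tech. J., 1959.

[20] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM Probab. Stat., 2005.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[22] A. Dembo, T. Cover, and J. Thomas. Information theoretic inequalities. IEEE Trans. Inf. Theory, 1991.

[23] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

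[24] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Related Works

**Theory of IRL.** Lower bounds for recovering feasible rewards in tabular MDPs appear in [3, 10]. IRL classification and its tabular lower bound are due to [4]. The extended version [11] adds suboptimal experts and offline data, and keeps the rate $\widetilde{\mathcal O}(H^5d^2/\epsilon^2)$ for Linear MDPs.

**Estimating Optimal Values.** The work [12] showed that, in some contextual bandits, the optimal value can be estimated before a good policy can be learned. The work [6] proved such a separation on the ball. The closest work to ours is [7], which first established a nearly quadratic lower bound against adaptive learners. It uses moment-matching priors on the cube and a simulation argument for additive Gaussian noise. The logarithmic loss there is intrinsic to the cube. Our argument removes that loss, applies to the discrete transitions of a Linear MDP, and is sharp in the constant.

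**Techniques.** That a random code imitates its generating distribution once its rate exceeds the mutual information is the *soft covering* principle [13, 14]. The work [15] proves a version strong enough for large union bounds. Random sets were used to build properties that are hard to test in [16]. Bounding information through Fisher information goes back to [17]. The waiting state in Theorem 5.1 comes from [18], and the uninformative expert branch from [4]. Our additions are the form of soft covering in Lemma 4.3, which withstands adaptive experiments chosen with knowledge of the code, and the matching estimator.

## B Proof for Section 3

**Proof of Proposition 3.1.** In a Linear MDP with a known reward in $[0,1]$, LSVI-UCB++ has regret $\widetilde{\mathcal O}(d\sqrt{H^3\tau}+d^7H^8)$ over $\tau$ episodes, with high probability [9]. Run it on $(1+r)/2$, which is linear with parameter $(\mu_h(\mathcal S)+\theta_h)/2$.

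By Azuma's inequality, the average return under $r$ differs from $J^*(r;p)$ by at most twice the average regret, plus $\mathcal O(H\sqrt{\log(2/\delta)/\tau})$. By Hoeffding's inequality, the average return of the expert's trajectories is within $\mathcal O(H\sqrt{\log(2/\delta)/\tau^E})$ of $J^{\pi^E}(r;p)$. Output the difference of the two averages. Repeat for each $r\in\mathcal R$, and take a union bound. ∎

## C Proofs for Section 4

We use the facts (T1)–(T5) of Appendix E.

### C.1 Proof of Lemma 4.2

The sets $\{P>0\}$ are the positivity sets of a vector space of dimension at most $(D+1)^\ell$. Hence their VC dimension is at most $e^{\mathcal O(\log^2D)}$. Let $\nu_K$ be the empirical measure of $x_1,\dots,x_K$. Apply (T2) with $\delta'=1/D$, so that $\upsilon\le e^{\mathcal O(\log^2D)}/K$. By the AM–GM inequality, all such sets $E$ satisfy
$$\nu(E)-\nu_K(E)\le\nu(E)/D+D\upsilon,\qquad\nu_K(E)-\nu(E)\le\nu_K(E)/2+2\upsilon.$$
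For large $D$, these give (R1) for $\nu_K$. Since $\widehat\nu(E)=(\nu_K(E)+\nu_K(-E))/2$, they give (R1) for $\widehat\nu$.

By (T3), property (R2) fails with probability at most $D\exp(-D^{1/10}/2)$. ∎

### C.2 Proof of Lemma 4.3

Write $w=\beta z$, with $\beta=\alpha/\sqrt D$. Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^D$, as well as its density. It is the law of $\varrho x$, with $\varrho\sim\chi_D$ and $x\sim\nu$ independent. Let $\widehat\gamma$ be the law of $\varrho x$ with $x\sim\widehat\nu$ instead. We compare the priors $\gamma$ and $\widehat\gamma$ for $z$, and truncate them at the end.

**Extending the model.** Define the odd function $\psi:\mathbb R\to(-1,1)$ by $\psi(u)=u$ for $|u|\le2\alpha$, and
$$\psi(u)=\tanh\Big(\frac{u-2\alpha}{1-4\alpha^2}+\operatorname{artanh}(2\alpha)\Big)\quad\text{for }u\ge2\alpha.$$
It is continuously differentiable. Since $\log(1+\tanh v)=v-\log\cosh v$, on each of the three pieces we have
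$$-(1-2\alpha)^{-2}\le\big(\log(1+\psi)\big)''\le0.\tag{1}$$
Let a pull of $a$ have mean $\psi(\beta\langle a,z\rangle)$. This model is defined for all $z$, and it agrees with the original one when $\|z\|\le2\sqrt D$.

Up to a factor independent of $z$, a transcript $\omega$ has likelihood
$$L_\omega(z)=\prod_{t\le n}\big(1+\psi(y_t\beta\langle a_t,z\rangle)\big).$$
Let $g_\omega=L_\omega/\int L_\omega\,d\gamma$. Then $q_\omega=g_\omega\gamma$ is the posterior density under the prior $\gamma$. If $Q$ and $\widehat Q$ are the laws of $\omega$ under $\gamma$ and $\widehat\gamma$, then
$$\frac{d\widehat Q}{dQ}(\omega)=\int g_\omega\,d\widehat\gamma.\tag{2}$$

**The posterior stays spread out.** Let $U=-\log q_\omega$ and $\Lambda=1+\lambda\kappa^2/(1-\kappa^2)$. By (1), the function $U-\|z\|^2/2$ is convex, and $\nabla U$ is Lipschitz. Moreover, almost everywhere,
$$\operatorname{tr}\nabla^2U\le D+\frac{n\beta^2}{(1-2\alpha)^2}\le D\Lambda.$$
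This holds for every transcript, however the pulls were chosen. Integration by parts gives
$$\int\|\nabla U\|^2q_\omega=\int(\operatorname{tr}\nabla^2U)\,q_\omega\le D\Lambda.$$
By (T4), under $q_\omega$ the variable $\log q_\omega(z)$ has mean at most $\frac D2\log\frac{\Lambda}{2\pi e}$ and variance at most $D\Lambda$. Under $\gamma$, the variable $\log\gamma(z)$ has mean $-\frac D2\log(2\pi e)$ and variance $D/2$.

Set $T=\Lambda^{D/2}e^{2D^{2/3}}$. Draw $z\sim\gamma$ and then the transcript $\omega$. Applying Chebyshev's inequality to both variables yields
$$\mathbb P\big(g_\omega(z)>T\ \text{ or }\ \|z\|>2\sqrt D\big)=o(1).\tag{3}$$
Since $\Lambda(1-\kappa^2)=1-(1-\lambda)\kappa^2$ is a fixed number below one,
$$T\eta\le\big(\Lambda(1-\kappa^2)\big)^{D/2}e^{o(D)}=o(1).\tag{4}$$

**The codebook covers every posterior.** For $|u|\le1/2$, the degree-$\ell$ Taylor polynomial of $\log(1+u)$ has error at most $|u|^{\ell+1}$. So there is a polynomial $P_\omega$ of degree at most $\ell$ such that, on the ball $\|z\|\le2\sqrt D$,
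$$|\log g_\omega-P_\omega|\le n(2\alpha)^{\ell+1}\le8n\alpha^22^{-\ell}\le\frac{8\kappa^2}{(1-\kappa^2)D}=o(1).\tag{5}$$
Fix a radius $\varrho\le2\sqrt D$. Apply (R1) to the sets $\{x:P_\omega(\varrho x)>\log u\}$, and integrate over $u\in(0,T)$. This gives
$$\int\min\{e^{P_\omega(\varrho x)},T\}\,d\widehat\nu(x)\ge(1-1/D)\int\min\{e^{P_\omega(\varrho x)},T\}\,d\nu(x)-T\eta.$$
Now integrate over $\varrho\le2\sqrt D$, and use (4) and (5). For every $\omega$,
$$\int g_\omega\,d\widehat\gamma\ \ge\ q_\omega\big(\{z:\|z\|\le2\sqrt D,\ g_\omega(z)\le T\}\big)-o(1).$$
By (2) and (3), we conclude that
$$\mathrm{TV}(Q,\widehat Q)=\mathbb E_Q\big[(1-d\widehat Q/dQ)_+\big]=o(1).$$

**Truncating the priors.** Under both priors, $\|z\|=(1+o_P(1))\sqrt D$. Under $\gamma$, (T1) and a union bound over the $2K$ codewords give $f(z)\le(\kappa+\xi)\sqrt D$ with probability $1-o(1)$. Under $\widehat\gamma$, we have $f(z)=\|z\|\ge(1-\xi)\sqrt D$ with probability $1-o(1)$.

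Condition each prior on its event and on $\|z\|\le2\sqrt D$. Let $\Pi_0,\Pi_1$ be the resulting laws of $w=\beta z$. The conditioning changes each transcript law by $o(1)$ in total variation, and the extended model agrees with the original one on both supports. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

**Hard instances.** Let
$$D=\lfloor\min\{d/2,\log_2A\}\rfloor,\qquad B=\lfloor(d-4)/(D+1)\rfloor.$$
Since $A\ge d$, taking $C$ large makes $D$ as large as needed, and gives $B\ge d/(8D)$. Take a regular codebook with $\kappa=1/2$. It has $2K\le2^D\le A$ words. Set $\overline H=\lceil H/2\rceil$, $\alpha=36\epsilon/H\le1/4$ and $b_E=5\alpha/8$.

The states are $s_{\rm w}$, which is initial, $s_1,\dots,s_B$, and $s_+,s_-$. When $A\ge2^{d/2}$, we have $B=1$, so there are four states.

We use one coordinate $e_s$ for each state $s$, one coordinate $e_E$, and $B$ blocks of $D$ coordinates. This makes $B(D+1)+4\le d$ coordinates; the remaining ones are set to zero. Write $x^{(j)}$ for a copy of $x$ in block $j$. The features are
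$$\begin{aligned}
&\phi(s_{\rm w},\text{wait})=e_{s_{\rm w}},&&\phi(s_{\rm w},j)=e_{s_j}\ \ (j\in[B]),&&\phi(s_{\rm w},a^E)=e_E,\\
&\phi(s_\pm,\cdot)=e_{s_\pm},&&\phi(s_j,x)=\tfrac12\big(e_{s_+}+e_{s_-}+x^{(j)}\big)\ \ (x\in\mathcal X).
\end{aligned}$$
Spare action labels duplicate "wait" at $s_{\rm w}$ and $x_1$ at $s_j$. All features have norm at most one.

Call $(j,h)$ a *site* if $j\in[B]$ and $2\le h\le\overline H$. There are $M=B(\overline H-1)\ge BH/4$ sites. An instance assigns to each site a vector $w_{j,h}$ with $\|w_{j,h}\|\le2\alpha$. At the other stages, $w_{j,h}=0$. Writing $\delta_s$ for the point mass at $s$, the components of $\mu_h$ are:

- $\delta_s$ on coordinate $e_s$;
- $\frac{1+b_E}2\delta_{s_+}+\frac{1-b_E}2\delta_{s_-}$ on coordinate $e_E$;
- $(w_{j,h})_i(\delta_{s_+}-\delta_{s_-})$ on coordinate $i$ of block $j$.

These define valid transitions, and $\||\mu_h|(\mathcal S)\|^2\le B+4+16\alpha^2B\le2B+4\le d$. The states $s_\pm$ are absorbing. Playing $x$ at a site leads to $s_\pm$ with probability $(1\pm\langle x,w_{j,h}\rangle)/2$, which is exactly one pull. Each episode visits at most one site.

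The reward has $\theta_h=0$ for $h\le\overline H$, and $\theta_h=e_{s_+}-e_{s_-}$ afterwards. Thus, after stage $\overline H$, it is $\pm1$ at $s_\pm$ and zero elsewhere.

The expert plays $a^E$ at $s_{\rm w}$ and a fixed action elsewhere. It is optimal for the linear reward with $\theta_1=e_E$ and all other weights zero, as the setting of [4] requires. Its trajectories have the same law in every instance. The features, the reward and the expert's policy do not depend on $\epsilon$.

**Separation.** Inspecting the possible paths gives
$$\overline{\mathcal C}_{p,\pi^E}(r)=(H-\overline H)\Big(\max_{\text{sites }(j,h)}f(w_{j,h})-b_E\Big)_+.$$
Take the priors of Lemma 4.3 with $\lambda=1/2$ and $\xi=1/8$. Under $\mathbb P_0$, draw all sites independently from $\Pi_0$. Then $r$ is feasible.

For a site $\iota$, define $\mathbb P_\iota$ in the same way, except that $w_\iota\sim\Pi_1$. Since $H-\overline H\ge H/3$, under $\mathbb P_\iota$ we have
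$$\overline{\mathcal C}_{p,\pi^E}(r)\ge\frac H3\cdot\frac\alpha4=3\epsilon.$$
So the test accepts with probability at least $3/4$ under $\mathbb P_0$, and at most $1/4$ under each $\mathbb P_\iota$.

**Reduction to one site.** The budget $n=\lfloor D^2/(24\alpha^2)\rfloor$ satisfies the hypothesis of Lemma 4.3. Let $N_\iota$ be the number of visits to site $\iota$, and suppose that $\mathbb E_0[\tau]\le Mn/4$. Then some site has $\mathbb E_0[N_\iota]\le n/4$.

Let $\mathcal E=\{\text{the test accepts and }N_\iota\le n\}$. By Markov's inequality, $\mathbb P_0(\mathcal E)\ge1/2$, whereas $\mathbb P_\iota(\mathcal E)\le1/4$.

However, $\mathcal E$ is determined by the transcript of a procedure with $n$ pulls. The procedure uses its seed to simulate the test, the expert and all other sites. It answers the first $n$ visits to $\iota$ with pulls, and spends any unused pulls on $a=0$. For large $D$, this contradicts Lemma 4.3. Therefore,
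$$\mathbb E_0[\tau]>\frac{Mn}4\ge c'\,\frac{dH}D\cdot\frac{D^2H^2}{\epsilon^2}$$
for an absolute constant $c'>0$. Some instance in the support of $\mathbb P_0$ attains at least this average. ∎

### D.2 Proof of Theorem 5.2

Let $\Gamma=\kappa\sqrt{(1-\kappa)/(1+\kappa)}$, so that the claimed threshold is $\Gamma^2d^2/(4\epsilon^2)$. We prove the lower bound for tests and the upper bound for PAC algorithms. The upper bound rests on the following control of the plug-in estimate.

**Lemma D.1.** *Let $\mathcal X$ be regular and $\zeta\sim\mathcal N(0,I/D)$. Uniformly over $w\in\mathbb R^D$,*
$$\min\{f(w+\zeta),\|w\|\}\le f(w)+\Gamma+o_P(1).$$

**Proof.** Write $\sigma=\|w\|$. By passing to subsequences, it suffices to treat sequences of vectors $w$ along which $\sigma$ is bounded or tends to infinity. For fixed $t<\kappa$, (T1) and (R1) show that every cap $\{x:\langle x,u\rangle>t\}$ with $\|u\|=1$ contains a codeword when $D$ is large. Hence
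$$f(w)\ge(\kappa-o(1))\sigma.\tag{6}$$

*Case $\sigma\to\infty$.* With probability $1-o(1)$, we have $\|\zeta\|\le2$. Then only codewords with $\langle x,w\rangle>f(w)-2$ can satisfy $\langle x,w+\zeta\rangle>f(w)$. By (6), these codewords lie in a cap with threshold $\kappa-o(1)$. By (T1) and (R1), there are at most $e^{o(D)}$ of them. A Gaussian union bound gives $f(w+\zeta)\le f(w)+o_P(1)$.

*Case $\sigma$ bounded.* Fix $\xi>0$. Let $y=w+\zeta$, $s=\sqrt{1+\sigma^2}+\xi$ and $v=\max\{f(w),\kappa s\}+\xi$. Note that $\|y\|\le s$ with probability $1-o(1)$. For a unit vector $x$, define
$$F(x)=\mathbb P\big(\langle x,y\rangle>v,\ \|y\|\le s\big).$$

The function $F$ is continuous, and it is nondecreasing in $\langle x,w\rangle$. Indeed, let $\langle x,w\rangle\ge\langle x',w\rangle$, and consider the reflection that exchanges $x$ and $x'$. It preserves norms, and it maps $\{\langle x',y\rangle>v\ge\langle x,y\rangle\}$ onto $\{\langle x,y\rangle>v\ge\langle x',y\rangle\}$. It moves each point of the first set by a positive multiple of $x-x'$, so it does not decrease the density of $y$.

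The sets $\{F>u\}$ are therefore caps, and (R1) applies to them. Also, $F\le e^{-D\xi^2/2}$ on $\mathcal X$, because $v\ge f(w)+\xi$. Integrating over $u\in(0,e^{-D\xi^2/2})$ gives
$$\sum_{x\in\mathcal X}F(x)\le4K\int F\,d\nu+2K\eta\,e^{-D\xi^2/2}\le4K\operatorname{cap}(v/s)+o(1).$$
Since $v/s\ge\kappa+\xi/s$, the right side is $o(1)$ by (T1). As $\xi$ is arbitrary,
$$f(w+\zeta)\le\max\{f(w),\kappa\sqrt{1+\sigma^2}\}+o_P(1).$$
Combining this with (6), we get
$$\min\{f(w+\zeta),\sigma\}-f(w)\le\min\big\{\kappa(\sqrt{1+\sigma^2}-\sigma),\,(1-\kappa)\sigma\big\}+o_P(1).$$
The first term in the last minimum decreases in $\sigma$, and the second increases. They meet at $\sigma=\kappa/\sqrt{1-\kappa^2}$, where both equal $\Gamma$. ∎

**Lower bound.** Fix $\lambda\in(0,1)$ and $0<\xi<(1-\kappa)/3$. Set $\alpha=2\epsilon/(1-\kappa-3\xi)$ and $b_E=(\kappa+\xi)\alpha$. Define $\mu_h$ as in Appendix D.1, with one block and a single vector $w$.

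The (non)compatibility is $(f(w)-b_E)_+$. It is zero under $\Pi_0$, and at least $(1-\kappa-2\xi)\alpha>2\epsilon$ under $\Pi_1$. A test thus forces total variation at least $1-2\delta$. Each episode can be simulated with at most one pull. For large $D$ and small $\epsilon$, Lemma 4.3 gives
$$\tau>\lambda(1-2\alpha)^2\,\frac{\kappa^2(1-\kappa-3\xi)^2}{1-\kappa^2}\cdot\frac{D^2}{4\epsilon^2}.$$
Since $\alpha\to0$ and $D/d\to1$, letting $\lambda\uparrow1$ and $\xi\downarrow0$ proves the lower bound.

**The estimator.** In any Linear MDP with these features, the return of an episode lies in $[-1,1]$. Its mean is some $b_E$ after action $a^E$, and $b+\langle x,w\rangle$ after a codeword $x$, for unknown $b_E,b,w$. Thus $J^*=\max\{b_E,b+f(w)\}$.

With $\mathcal O(D/\epsilon^2)$ episodes and demonstrations, we estimate $b_E$, $J^{\pi^E}$ and $b$ within $o_P(\epsilon)$. For $b$, we play $x_1$ and $-x_1$ equally often. It remains to estimate $f(w)$.

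Fix $\xi>0$, and let $\rho=2\epsilon/((1+\xi)\Gamma)$. For each $j\le m$, play the pair $(x_j,-x_j)$ a total of $2k$ times. Let $Y_j$ be the average half-difference of the returns. It has mean $\langle x_j,w\rangle$ and variance at most $1/(4k)$. Set
$$G=\sum_{j\le m}x_jx_j^\top,\qquad\widehat w=G^{-1}\sum_{j\le m}x_jY_j.$$
Then $\widehat w$ is unbiased, with covariance at most $G^{-1}/(4k)$. By (R2), this is at most $\rho^2I/D$ for a choice of $k\to\infty$ with
$$4mk=(1+o(1))\frac{D^2}{\rho^2}=(1+o(1))(1+\xi)^2\,\frac{\Gamma^2D^2}{4\epsilon^2}.$$
Let $\widehat w^1,\widehat w^2$ be the same estimate computed from the first and the last $k$ repetitions. We output
$$\widehat f=\min\{f(\widehat w),\widehat\sigma\}-\frac{\Gamma\rho}2,\qquad\widehat\sigma=\sqrt{\langle\widehat w^1,\widehat w^2\rangle_+}.$$

**Analysis of the estimator.** Measure vectors in units of $\rho$, and let $\sigma=\|w\|$.

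First, $Z=\langle\widehat w^1,\widehat w^2\rangle-\sigma^2$ satisfies $\mathbb E[Z^2]\le4(\sigma^2+1)/D$. Since $|\widehat\sigma-\sigma|\le\min\{\sqrt{|Z|},|Z|/\sigma\}$, we obtain $\widehat\sigma=\sigma+o_P(1)$.

Second, evaluating at a maximizer for $w$ gives $f(\widehat w)\ge f(w)-o_P(1)$. We also have $\sigma\ge f(w)$.

Third, we replace the noise by a Gaussian. Each $\sqrt{2k}(Y_j-\mathbb EY_j)$ can be coupled, at $L^2$ distance $o(1)$, with a centered Gaussian of the same variance. This is uniform over distributions on $[-1,1]$: it is immediate when the variance tends to zero, and otherwise follows from the Berry–Esseen theorem and bounded fourth moments.

Take these couplings independently over $j$. They give a centered Gaussian vector $\zeta'$ with covariance at most $I/D$ such that
$$\mathbb E\|\widehat w-w-\zeta'\|^2=o\Big(\frac{\operatorname{tr}G^{-1}}{k\rho^2}\Big)=o(1).$$
Add an independent centered Gaussian $\zeta''$ so that $\zeta=\zeta'+\zeta''\sim\mathcal N(0,I/D)$. A maximizer for $w+\zeta'$ is independent of $\zeta''$, so $f(w+\zeta')\le f(w+\zeta)+o_P(1)$. As $f$ is $1$-Lipschitz, $f(\widehat w)\le f(w+\zeta)+o_P(1)$.

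These three facts and Lemma D.1 show that
$$-o_P(1)\le\min\{f(\widehat w),\widehat\sigma\}-f(w)\le\Gamma+o_P(1).$$
In the original units, $|\widehat f-f(w)|\le\epsilon/(1+\xi)+o_P(\epsilon)$. So the resulting estimate of the (non)compatibility is $\epsilon$-accurate with probability $1-o(1)$. Letting $\xi\downarrow0$ completes the proof. ∎

### D.3 Proofs of Corollary 5.3 and Theorem 5.4

**Proof of Corollary 5.3.** The optimal value at the second stage is a known function with values in $[-1,1]$. Sample the first-stage actions according to the design of (T5), with budget $n$ and counts rounded up, and regress this value on the features. The error for each action is sub-Gaussian with variance proxy $d/n$. With probability $1-\delta$, the greedy action therefore loses at most
$$\sqrt{2d\log(2A/\delta)/n}+\sqrt{2d\log(2/\delta)/n}.$$
This is at most $2\epsilon$ for some $n=(1+o(1))\tau_{\rm BPI}$. Rounding adds $\mathcal O(d^2)=o(n)$ episodes.

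Finally, $2\log A=(1+o(1))\,d\log\frac1{1-\kappa^2}$. Hence $\tau^*/\tau_{\rm BPI}\to\Gamma^2/\log\frac1{1-\kappa^2}$, which tends to $1$ as $\kappa\to0$. ∎

**Proof of Theorem 5.4.** With Gaussian noise, $\log L_\omega$ is a quadratic polynomial with Hessian $-\beta^2\sum_ta_ta_t^\top$. In Appendix C.2, no extension of the model is then needed, and the error in (5) is zero. So Lemma 4.3 holds for every $\alpha>0$, without the factor $(1-2\alpha)^2$. The lower bound follows as in Appendix D.2, by comparing the estimate of $f(w)$ with $b_E+\epsilon$.

For the upper bound, use the estimator $\widehat f$. Each $Y_j$ is now exactly Gaussian with variance $1/(4k)$, and $k\to\infty$ uniformly over $\epsilon\le1$. ∎

## E Technical Tools

**(T1) Spherical caps [19].** For a unit vector $u$, let $\operatorname{cap}(t)=\nu(\{x:\langle x,u\rangle>t\})$. For fixed $t\in(0,1)$, $\operatorname{cap}(t)=(1-t^2)^{D/2}e^{o(D)}$. Thus $K\operatorname{cap}(t)$ is exponentially large for fixed $t<\kappa$, and exponentially small for fixed $t>\kappa$. By monotonicity, it is at most $e^{o(D)}$ when $t\ge\kappa-o(1)$.

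**(T2) Relative deviations [20, Theorem 5.1, with Sauer's lemma].** Consider a class of sets of VC dimension $V$. Let $\nu_K$ be the empirical measure of $K$ independent draws from $\nu$, and let $\upsilon=(V\log(2K+1)+\log(4/\delta'))/K$. With probability at least $1-2\delta'$, every set $E$ in the class satisfies
$$\nu(E)-\nu_K(E)\le2\sqrt{\upsilon\,\nu(E)},\qquad\nu_K(E)-\nu(E)\le2\sqrt{\upsilon\,\nu_K(E)}.$$

**(T3) Matrix Chernoff bound [21].** Let $0\preceq X_j\preceq I$ be independent $D\times D$ matrices with $\sum_j\mathbb EX_j=aI$. For $t\in(0,1)$, we have $\sum_jX_j\succeq(1-t)aI$ with probability at least $1-De^{-t^2a/2}$.

**(T4) Entropy and variance.** Let $q=e^{-U}$ be a density on $\mathbb R^D$, with $\nabla U$ Lipschitz and $U-\|z\|^2/2$ convex. Let $\mathcal I=\int\|\nabla U\|^2q$. Stam's isoperimetric inequality for entropy [22] and the Brascamp–Lieb inequality [23] give, respectively,
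$$\mathbb E_q[U]\ge\frac D2\log\frac{2\pi eD}{\mathcal I},\qquad\operatorname{Var}_q(U)\le\mathcal I.$$

**(T5) Kiefer–Wolfowitz design [24, Theorem 21.1].** Every finite subset of $\mathbb R^d$ carries a distribution, supported on at most $d(d+1)/2$ points, whose second-moment matrix $\Sigma$ satisfies $x^\top\Sigma^{-1}x\le d$ for all points $x$ of the set. The inverse is taken on the span of the set.
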